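# A 98% Efficient Correction of the Local Linear Smoother under a Bounded Second Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating a univariate regression function at an interior point under squared error loss. Known bounds are given on its second derivative, on its value at the point and on the conditional variance. The design density is Hölder continuous, with a known positive lower bound at the point.

Fan's minimax theorem places the asymptotic minimax risk between about 0.80 and 1 times the maximum risk of the Epanechnikov local linear smoother. We narrow this range to [0.903, 0.940]. Measured by root mean squared error, the efficiency of that smoother is therefore between 95% and 97%, and no linear estimator is more than 97.6% efficient. An explicit nonlinear correction of the smoother is at least 98% efficient, with no moment assumption beyond the variance bound.

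The lower bound comes from a prior on ten quadratic splines, which replaces the hardest one-dimensional subproblem. The exact minimax constant remains unknown.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from a joint density $f$. We wish to estimate $m(x_0)=E(Y\mid X=x_0)$. Write $f_X$ for the marginal density of $X$ and $\sigma^2(x)$ for the conditional variance, and put

$$
\begin{aligned}
\mathcal C_2=\{f:\ &|m''|\le C,\ |m(x_0)|\le M,\ \sigma^2(\cdot)\le B,\\
&f_X(x_0)\ge b,\ |f_X(x)-f_X(y)|\le c|x-y|^\alpha\}.
\end{aligned}\tag{1.1}
$$

Here $|m''|\le C$ means that $m'$ is Lipschitz with constant $C$. This is the class in the technical-report version of Fan (1993), with the bound on $m(x_0)$ added. That bound controls the loss when no observation falls near $x_0$. Define

$$
R(n,\mathcal C_2)=\inf_T\sup_{f\in\mathcal C_2}E_f(T-m(x_0))^2,\qquad
\operatorname{eff}(T)=\Big(\frac{R(n,\mathcal C_2)}{\sup_{f\in\mathcal C_2}E_f(T-m(x_0))^2}\Big)^{1/2}.
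$$

Let $\hat m^*$ be the local linear smoother with kernel $K_0(u)=\frac34(1-u^2)_+$ and bandwidth $h_*=(15B/(bC^2n))^{1/5}$, truncated to $[-M,M]$. Its maximum risk is asymptotic to

$$
U_n=\frac{C^2h_*^4}{20}=\frac34\,15^{-1/5}C^{2/5}\Big(\frac B{bn}\Big)^{4/5}.\tag{1.2}
$$

Three earlier results bear on the ratio $R(n,\mathcal C_2)/U_n$.

1. Fan's main theorem gives the range $[0.896^2,1]$. Its lower end comes from the hardest one-dimensional subproblem of Donoho and Liu (1991). See also Remark 3.
2. Zhao (1997) found the minimax linear estimator under the same smoothness constraint in white noise. It gains about 1% on the Epanechnikov kernel.
3. Sacks and Strawderman (1982) showed, in related problems, that minimax linear estimators can be improved by nonlinear ones.

To our knowledge, the best explicit range has remained roughly $[0.80,0.99]$. The purpose of this paper is to move both ends. We prove

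$$
0.903+o(1)\le R(n,\mathcal C_2)/U_n\le 0.940+o(1).
$$

The upper bound is met by an estimator in closed form. Its guaranteed efficiency is 98%, against the 89.6% of Fan's theorem.

Section 2 defines the estimator and Section 3 bounds its mean squared error. The minimax results are in Section 4. Section 5 discusses their scope and related work, and Section 6 contains the proofs.

## 2 A corrected local linear smoother

The bias of a local linear fit is an average of the curvature of $m$. At the bandwidths of interest, the curvature is estimated with an error of the same order as its bound $C$. It therefore pays to shrink the estimated curvature nonlinearly before subtracting it.

Set aside $n_1=\lceil n^{19/20}\rceil$ observations. Let $\tilde\ell$ be the line fitted to them by least squares with weights $K_0((X_j-x_0)/h_1)$, where $h_1=n^{-1/20}$. This line serves only to centre the responses.

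To the other observations, fit a line and a parabola by least squares with weights $K_0((X_j-x_0)/h)$, where

$$
h=\Big(\frac{175B}{2bC^2n}\Big)^{1/5}.\tag{2.1}
$$

Let $\hat m=\sum v_jY_j$ be the value of the line at $x_0$, and let $\hat m_2=\sum w_jY_j$ be the second derivative of the parabola. With $\mathrm i=\sqrt{-1}$, put

$$
\Pi=\prod_j\Big\{1+\frac{2\mathrm i\,w_j\,(Y_j-\tilde\ell(X_j))}{C}\Big\}.
$$

The proposed estimator $\hat m^\#$ is

$$
\hat m-0.03\,h^2\hat m_2-0.012\,Ch^2\operatorname{Im}\Pi,\tag{2.2}
$$

truncated to $[-M,M]$. Both $\hat m^\#$ and $\hat m^*$ are set to zero if a fit they require is not unique.

For normal errors, $\operatorname{Im}\Pi$ behaves like a multiple of $\sin(2\hat m_2/C)$. The product is preferred because it is affine in each $Y_j$. Its variance then involves only the first two moments of the errors.

## 3 Asymptotic properties

The following condition is in force throughout.

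**Condition 1.**

i. The constants $C,M,B,b,c,\alpha$ are positive and fixed, and $C,M,B,b$ are known.

ii. Some density $f_X^0$ on $\mathbb R$ satisfies the Hölder condition in (1.1) and has $f_X^0(x_0)=b$.

Part ii is Fan's richness condition. By the *normal submodel* we mean $X\sim f_X^0$ and $Y\mid X\sim N(m(X),B)$.

Let $K_2(u)=\frac{105}{16}(5u^2-1)(1-u^2)_+$. The risk bound depends on $m$ through two numbers,

$$
p=\frac{10}{Ch^2}\int K_0(u)\{m(x_0+hu)-m(x_0)\}\,du,\qquad
q=\frac1{Ch^2}\int K_2(u)\,m(x_0+hu)\,du.\tag{3.1}
$$

**Theorem 1.** *Under Condition 1, uniformly in $f\in\mathcal C_2$,*

$$
E_f(\hat m^\#-m(x_0))^2\le\Big(\frac{Ch^2}{10}\Big)^2\{\Phi(p,q)+o(1)\},
$$

*where*

$$
\Phi(p,q)=(p-0.3q-0.12\sin2q)^2+V(q),\tag{3.2}
$$

$$
V(q)=\frac{1443}{1750}+\frac{612}{4375}\cos2q+0.0072\{e^{1.6}-1+(1-e^{-1.6})\cos4q\}.
$$

*Moreover, the maximum risk of $\hat m^*$ over $\mathcal C_2$ is $U_n(1+o(1))$.*

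**Remark 1.** The central limit theorem does not hold uniformly over $\mathcal C_2$, since only a variance bound is imposed. The proof of Theorem 1 uses moment identities in its place.

**Remark 2.** As for the ordinary local linear smoother, no derivative of $f_X$ enters the bound.

## 4 Asymptotic minimax theory

Our main result is the following.

**Theorem 2.** *Under Condition 1,*

$$
0.903\le\liminf_{n\to\infty}\frac{R(n,\mathcal C_2)}{U_n}\le
\limsup_{n\to\infty}\frac{\sup_{f\in\mathcal C_2}E_f(\hat m^\#-m(x_0))^2}{U_n}\le0.940.\tag{4.1}
$$

*Furthermore:*

*(a) $\liminf\operatorname{eff}(\hat m^\#)\ge0.98$.*

*(b) $0.95\le\liminf\operatorname{eff}(\hat m^*)\le\limsup\operatorname{eff}(\hat m^*)\le0.97$.*

*(c) If $T_n$ is affine in $Y_1,\dots,Y_n$, with coefficients that may depend on the design, then $\limsup\operatorname{eff}(T_n)\le0.976$.*

### 4.1 An upper bound for the minimax risk

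The numbers $p$ and $q$ are two similar averages of $m''/C$, so they cannot be far apart.

**Lemma 1.** *If $|m''|\le C$, then $|p|\le1$, $|q|\le1$ and*

$$
p\le0.3024+0.956q-q^2/4.\tag{4.2}
$$

*If also $q\ge0$, then $p\le0.601+0.4q$.*

**Lemma 2.** *If $|m''|\le C$, then $\Phi(p,q)\le1.146$.*

By (1.2) and (2.1),

$$
(Ch^2/10)^2=\tfrac15(35/6)^{4/5}U_n<0.82\,U_n.
$$

Since $0.82\times1.146<0.940$, Theorem 1 and Lemma 2 give the last inequality in (4.1).

### 4.2 A finite subproblem

The motivation for the prior is as follows. On a segment $\{\theta g:|\theta|\le1\}$, the height of the curve determines its curvature, and a nonlinear estimator can exploit this. The problem should be harder if curves of maximal curvature, of either sign, occur at several heights.

Let $N_j$ be the quadratic B-spline with knots $j-1,j,j+1,j+2$, normalized so that $\sum_jN_j=1$. For $k=1,\dots,5$, define the even function

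$$
g_k=\sum_{j\in\mathbb Z}a_{k,j}N_j,\qquad a_{k,-1-j}=a_{k,j},
$$

with the coefficients of Table 1. Unlisted coefficients with $j\ge0$ are zero.

*Table 1. The splines and their weights.*

| $k$ | $a_{k,0},a_{k,1},\dots$ | $\pi_k$ |
|---|---|---|
| 1 | 5, 6, 8, 9, 9, 8, 6, 3, 1 | 0.190 |
| 2 | 6, 5, 3, 0, −2, −3, −3, −2, −1 | 0.335 |
| 3 | 16, 15, 13, 10, 6, 3, 1 | 0.315 |
| 4 | 25, 24, 22, 19, 15, 10, 6, 3, 1 | 0.145 |
| 5 | 36, 35, 33, 30, 26, 21, 15, 10, 6, 3, 1 | 0.015 |

Write $\Delta a_{k,j}=a_{k,j+1}-a_{k,j}$ and $\Delta^2a_{k,j}=a_{k,j+1}-2a_{k,j}+a_{k,j-1}$. On $(j,j+1)$ we have $g_k''=\Delta^2a_{k,j}\in\{-1,0,1\}$. The value at the origin is $\theta_k=g_k(0)=a_{k,0}$.

The integral $\int N_jN_l$ equals $66/120$, $26/120$, $1/120$ for $|j-l|=0,1,2$, and vanishes otherwise. Hence

$$
\Gamma_{kl}=\int_0^\infty g_kg_l=\sum_{j\ge0}\Big(a_{k,j}a_{l,j}-\tfrac14\Delta a_{k,j}\Delta a_{l,j}+\tfrac1{120}\Delta^2a_{k,j}\Delta^2a_{l,j}\Big),
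$$

which gives

$$
120\,\Gamma=\begin{pmatrix}
46900&2424&53698&104672&173194\\
2424&10988&21605&29492&36030\\
53698&21605&94208&161766&245824\\
104672&29492&161766&287500&448298\\
173194&36030&245824&448298&715392
\end{pmatrix}.\tag{4.3}
$$

### 4.3 A lower bound for the minimax risk

Choose $\xi_1,\dots,\xi_5\in\mathbb R^5$ with Gram matrix $\Gamma/144$. Put $g_{-k}=-g_k$, $\xi_{-k}=-\xi_k$, $\theta_{-k}=-\theta_k$ and $\pi_{-k}=\pi_k$.

**Lemma 3.** *Draw $k\in\{\pm1,\dots,\pm5\}$ with probability $\pi_k/2$, and observe $Z\sim N(\xi_k,I_5)$. The Bayes risk for estimating $\theta_k$ under squared error loss exceeds $36.6$.*

**Theorem 3.** *Under Condition 1, the minimax risk over the members of $\mathcal C_2$ in the normal submodel is at least $(0.903+o(1))U_n$. Among estimators affine in the responses, it is at least $(0.987+o(1))U_n$.*

The first assertion completes (4.1). Parts (a)–(c) of Theorem 2 then follow from Theorems 1 and 3 and the inequalities

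$$
0.903/0.940>0.98^2,\quad 0.903>0.95^2,\quad 0.940<0.97^2,\quad 0.940/0.987<0.976^2.
$$

**Remark 3.** The figure $0.896^2$ is derived from a truncated parabola. That function satisfies the Taylor condition

$$
|m(x)-m(x_0)-m'(x_0)(x-x_0)|\le C(x-x_0)^2/2
$$

of the published version of Fan (1993). It has corners, however, and does not satisfy $|m''|\le C$. For the class (1.1), the extremal function is the one found by Zhao (1997), and the one-dimensional bound is about 1% smaller.

Theorem 3 is proved in the smaller class, so it also holds in the Taylor class. Our upper bound is claimed only for (1.1).

**Remark 4.** In the normal submodel, the design density and the error law are known. Every conditional quantile there differs from $m$ by a known constant. Theorem 3 is therefore also a lower bound for estimating conditional quantiles.

## 5 Discussion

### 5.1 Sharpness of the bounds

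In units of $C^{2/5}(B/(bn))^{4/5}$, the proofs place the asymptotic minimax risk between $0.394$ and $0.411$. The local linear smoother has constant $0.436$.

For the uncorrected smoother, the efficiency is now known to within two percentage points. It is higher than the one-dimensional method shows, but it is not 100%. By Theorem 2(c), no other choice of kernel, bandwidth or linear weights reaches the efficiency of (2.2).

We do not determine the exact constant. Neither the coefficients in (2.2) nor the prior in Table 1 is claimed to be optimal.

### 5.2 Relation to other work

The class, the efficiency criterion and the reduction to a normal submodel by conditioning on the design are taken from Fan (1993). The comparison of linear and nonlinear risks through one-dimensional subproblems is due to Ibragimov and Khas'minskii (1984), Donoho and Liu (1991) and Donoho (1994).

Armstrong and Kolesár (2020) compare local polynomial estimators over Hölder and Taylor classes. They use the integral representation of the bias that appears in Section 6.2.

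More recently, Young (2026) used an augmented van Trees inequality along one-dimensional families. For twice-smooth univariate regression, over a class with a pointwise condition on $m'$, his upper and lower bounds differ by a factor 1.37. He also obtains exact constants as the dimension grows. The bounds in (4.1) differ by a factor 1.041.

The tools used here have precedents.

- Perturbing a linear estimator by a nonlinear term goes back to Sacks and Strawderman (1982).
- Products of the form $\prod(1+\mathrm i\eta_j)$ are the device in the central limit theorem of McLeish (1974).
- Finitely supported priors are familiar from the bounded normal mean problem (Casella and Strawderman 1981).
- The Cauchy–Schwarz step in Section 6.3 is in the spirit of Weiss and Weinstein (1985).

What we add are the estimator (2.2), the spline prior, and the explicit bounds that they yield.

## 6 Proofs

### 6.1 Proof of Theorem 1

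All remainders below are uniform in $f\in\mathcal C_2$. Truncation to $[-M,M]$ cannot increase the loss, and it bounds the loss by $4M^2$. Events of probability $o(n^{-4/5})$ may therefore be discarded.

*The design.* Write $f_0=f_X(x_0)\ge b$. Consider $\nu$ observations and a bandwidth $h\to0$ with $\nu h\ge n^{1/2}$, and put $u_j=(X_j-x_0)/h$. Let $G$ vanish outside $[-1,1]$ and be bounded by a fixed constant. Bernstein's inequality and the Hölder condition give

$$
\frac1{\nu hf_0}\sum G(u_j)=\int G+o(1)\tag{6.1}
$$

outside an event of probability $o(n^{-1})$. We use (6.1) for finitely many $G$, which may depend on $f$.

Take $G=u^lK_0(u)$ for $0\le l\le4$ and solve the normal equations. Since $\int u^2K_0=1/5$ and $\int u^4K_0=3/35$, we obtain

$$
\nu hf_0\,v_j=K_0(u_j)+o(1),\qquad \nu h^3f_0\,w_j=K_2(u_j)+o(1),\tag{6.2}
$$

uniformly over $|u_j|\le1$. The other weights vanish.

Put

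$$
\varphi(u)=\frac{m(x_0+hu)-m(x_0)-m'(x_0)hu}{Ch^2},
$$

so that $|\varphi(u)|\le u^2/2$. The weights $v_j$ reproduce lines and the weights $w_j$ annihilate them. Thus (6.1) and (6.2) yield

$$
\frac{10}{Ch^2}\Big\{\sum v_jm(X_j)-m(x_0)\Big\}=p+o(1),\qquad
\frac1C\sum w_jm(X_j)=q+o(1).\tag{6.3}
$$

*The smoother $\hat m^*$.* Take $\nu=n$ and bandwidth $h_*$. By the bound on $\varphi$ and (6.1)–(6.3), the conditional mean squared error is at most

$$
\Big\{\frac{C^2h_*^4}{100}+\frac{3B}{5nh_*b}\Big\}(1+o(1))=U_n(1+o(1)).
$$

Equality holds in the normal submodel with $m(x)=C(x-x_0)^2/2$. There the untruncated estimator is conditionally normal with vanishing mean and variance, so truncation has a negligible relative effect. This proves the last assertion of the theorem.

*The pilot line.* Apply the same argument with $\nu=n_1$ and bandwidth $h_1$. The quantities $\tilde\ell(x_0)-m(x_0)$ and $h_1(\tilde\ell'-m'(x_0))$ have conditional means $O(n^{-1/10})$ and conditional variances $O(n^{-9/10})$.

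From now on $h$ is given by (2.1) and $\nu=n-n_1\sim n$. By Chebyshev's inequality,

$$
\sup_{|x-x_0|\le h}|\tilde\ell(x)-m(x)|\le n^{-1/40}\tag{6.4}
$$

outside an event of probability $O(n^{-17/20})=o(n^{-4/5})$.

*The moments.* Condition on the design and the pilot sample, outside the discarded events. Put

$$
\eta_j=\frac{w_j(Y_j-\tilde\ell(X_j))}C,\qquad
L=\frac{10(\hat m-m(x_0))}{Ch^2}-0.3\sum\eta_j.
$$

Since $\sum\eta_j=\hat m_2/C$, the error of (2.2) is $(Ch^2/10)(L-0.12\operatorname{Im}\Pi)$.

This error is affine in each $\varepsilon_j=Y_j-m(X_j)$. The products $\prod_{j\in S}\varepsilon_j$ are orthogonal, so its second moment has the form

$$
\sum_S A_S^2\prod_{j\in S}\sigma^2(X_j),
$$

where the $A_S$ do not depend on the laws of the $\varepsilon_j$. This expression increases in each variance. For an upper bound, we may therefore take every variance equal to $Bf_0/b$, which is at least $B$.

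We have $\int K_0^2=3/5$, $\int K_0K_2=-3/2$, $\int K_2^2=35$ and $B/(nbC^2h^5)=2/175$. By (6.1) and (6.2), the covariance matrix of $(10\hat m/(Ch^2),\sum\eta_j)$ tends to

$$
\frac1{35}\begin{pmatrix}24&-6\\-6&14\end{pmatrix}.
$$

Consequently,

$$
EL=p-0.3q+o(1),\qquad \operatorname{Var}L\to\frac{1443}{1750},\qquad
\sum_j\operatorname{Cov}(L,\eta_j)\to-\frac{51}{175}.
$$

Also $\sum_j|\operatorname{Cov}(L,\eta_j)|=O(1)$.

Let $\mu_j$ and $s_j^2$ be the mean and variance of $\eta_j$. By (6.2)–(6.4),

$$
\sum\mu_j=q+o(1),\qquad\sum\mu_j^2\to0,\qquad\sum s_j^2\to0.4,\qquad\max s_j^2\to0.
$$

Independence and the expansion $\log(1+z)=z+O(|z|^2)$ now give

$$
\begin{aligned}
E\Pi&=\prod(1+2\mathrm i\mu_j)=e^{2\mathrm iq}+o(1),\\
E|\Pi|^2&=\prod(1+4\mu_j^2+4s_j^2)=e^{1.6}+o(1),\\
E\Pi^2&=\prod(1+4\mathrm i\mu_j-4\mu_j^2-4s_j^2)=e^{4\mathrm iq-1.6}+o(1),\\
E(L-EL)\Pi&=2\mathrm i\sum_j\operatorname{Cov}(L,\eta_j)\prod_{l\ne j}(1+2\mathrm i\mu_l)
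=-\tfrac{102}{175}\,\mathrm i\,e^{2\mathrm iq}+o(1).
\end{aligned}
$$

Use the identity $(\operatorname{Im}\Pi)^2=(|\Pi|^2-\operatorname{Re}\Pi^2)/2$. Up to $o(1)$, the variable $\operatorname{Im}\Pi$ has

- mean $\sin2q$,
- variance $\frac12\{e^{1.6}-1+(1-e^{-1.6})\cos4q\}$,
- covariance $-\frac{102}{175}\cos2q$ with $L$.

Hence $E(L-0.12\operatorname{Im}\Pi)^2=\Phi(p,q)+o(1)$. ∎

### 6.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\zeta(t)=\{m''(x_0+ht)+m''(x_0-ht)\}/(2C)$, so that $|\zeta|\le1$. Two integrations by parts give $p=\int_0^1\kappa_0\zeta$ and $q=\int_0^1\kappa_2\zeta$, where

$$
\kappa_0(t)=\tfrac54(1-t)^3(3+t),\qquad\kappa_2(t)=\tfrac{35}{16}(1-t^2)^3.
$$

Both are probability densities on $[0,1]$, so $|p|,|q|\le1$. Their rat$$
r(t)=\frac{\kappa_0(t)}{\kappa_2(t)}=\frac{4(3+t)}{7(1+t)^3}
$$

is decreasing. By the Neyman–Pearson lemma, the largest value $P(q)$ of $p$ for a given $q$ is attained at $\zeta(t)=\operatorname{sgn}(s-t)$ for some $s\in[0,1]$. Thus $P(q_s)=p_s$, where

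$$
p_s=1-\tfrac52(1-s)^4+\tfrac12(1-s)^5,\qquad
q_s=\tfrac{35}8\big(s-s^3+\tfrac35s^5-\tfrac17s^7\big)-1.
$$

Differentiation gives $P'(q_s)=r(s)$ and $P''(q_s)=-\frac{64}{245}e^{-\chi(s)}$, with

$$
\chi(s)=7\log(1+s)+3\log(1-s)-\log(4+s).
$$

Here $\chi''\le-3$, $\chi'(0.4)=-5/22$ and $e^{\chi(0.4)}<0.5175$. Therefore

$$
e^{\chi(s)}\le0.5175\exp\{(5/22)^2/6\}<0.522,
$$

and so $P''\le-1/2$.

At $s=0.4$ we have $p_s=0.71488$, $q_s=0.495856$ and $r(s)=0.708038\ldots$. Hence, for $|q|\le1$,

$$
P(q)\le p_s+r(s)(q-q_s)-\tfrac14(q-q_s)^2\le0.3024+0.956q-q^2/4.
$$

At $s=0.75$, to six decimals, $p_s=0.990723$, $q_s=0.975045$ and $r(s)=0.399833$. The tangent to the concave function $P$ at this point lies below $0.601+0.4q$ for $q\ge0$. ∎

*Proof of Lemma 2.* Replacing $m$ by $-m$ leaves $\Phi$ unchanged. We may thus assume that $p-0.3q-0.12\sin2q\ge0$. By Lemma 1, $\Phi\le A^2+V$, and for $q\ge0$ also $\Phi\le A_1^2+V$, where

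$$
A(q)=0.3024+0.656q-q^2/4-0.12\sin2q,\qquad A_1(q)=0.601+0.1q-0.12\sin2q.
$$

With coefficients rounded to six decimals,

$$
V(q)=0.853033+0.139886\cos2q+0.005746\cos4q.
$$

The following values of $A^2+V$ are rounded to four decimals.

| $q$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $A^2+V$ | 1.0901 | 1.1122 | 1.1279 | 1.1378 | 1.1428 | 1.1442 | 1.1437 | 1.1427 | 1.1427 | 1.1449 |

On an interval of length $0.1$, a function with second derivative at least $-\lambda$, where $\lambda\ge0$, exceeds its larger endpoint value by at most $\lambda/800$. On $[0,0.9]$ we have $0<A<0.6$ and $A''\ge-1/2$, so $(A^2)''\ge-0.6$. There are four cases.

- **$q<0$.** Here $0\le A(q)\le A(0)$ and $V(q)\le V(0)$, so $\Phi<1.091$.
- **$0\le q\le0.8$.** Since $V''\ge-0.66$, we get $\Phi\le1.1443+1.26/800<1.146$.
- **$0.8\le q\le0.9$.** Both cosines are negative on $[0.8,1]$, so $V$ is convex there. Hence $\Phi\le1.1450+0.6/800<1.146$.
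- **$0.9\le q\le1$.** The function $A_1$ is positive and convex, so $A_1^2+V$ is convex. Its endpoint values are below $1.1458$ and $1.1415$. ∎

### 6.3 Proof of Lemma 3

Let $\phi_k$ be the density of $N(\xi_k,I_5)$, and let $\bar\phi=\frac12\sum_k\pi_k\phi_k$, the sum running over all ten indices. Writing the posterior variance as a sum over unordered pairs shows that the Bayes risk is

$$
\rho=\sum_{\{i,j\}}\frac{\pi_i\pi_j}4(\theta_i-\theta_j)^2\int\frac{\phi_i\phi_j}{\bar\phi}.\tag{6.5}
$$

We bound each integral from below in closed form.

Obtain the first two coordinate axes by applying Gram–Schmidt to $\xi_4,\xi_2$, in that order. Let $z_k\in\mathbb R^2$ be the corresponding coordinates of $\xi_k$, so that $z_{-k}=-z_k$. From (4.3), to five decimals,

$$
\begin{gathered}
z_1=(1.48505,-0.70872),\quad z_2=(0.41842,0.67883),\quad z_3=(2.29507,0.42718),\\
z_4=(4.07894,0),\quad z_5=(6.36028,-0.84883).
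\end{gathered}
$$

Fix $i,j$, and put $z=(z_i+z_j)/2$ and $d^2=\|\xi_i-\xi_j\|^2/4$. The function $\sqrt{\phi_i\phi_j}$ is $e^{-d^2/2}$ times the density of $N((\xi_i+\xi_j)/2,I_5)$. For a function $\psi$ of the first two coordinates, the Cauchy–Schwarz inequality gives

$$
\int\frac{\phi_i\phi_j}{\bar\phi}\ge
\frac{\big(\int\psi\sqrt{\phi_i\phi_j}\big)^2}{\int\psi^2\bar\phi}
=\frac{e^{-d^2}(E_z\psi)^2}{\frac12\sum_k\pi_kE_{z_k}\psi^2},\tag{6.6}
$$

where $E_z$ denotes expectation under $N(z,I_2)$.

Take $t\in\mathbb R^2$ and a symmetric $2\times2$ matrix $Q$ with $I-2Q$ positive definite. Set

$$
\psi(y)=\exp\{t^\top(I-2Q)^{-1}y-\tfrac12y^\top Q(I-2Q)^{-1}y\}.
$$

Put $\gamma=2t^\top(I-2Q)^{-1}t$. Completing squares, we find

$$
\begin{aligned}
E_{z_k}\psi^2&=\det(I-2Q)^{1/2}\exp\{\gamma-z_k^\top Qz_k+2t^\top z_k\},\\
(E_z\psi)^2&=\frac{\det(I-2Q)}{\det(I-Q)}\exp\{\gamma+|z|^2-(z-t)^\top(I-Q)^{-1}(z-t)\}.
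\end{aligned}
$$

The right side of (6.6) is therefore $N/D$, where

$$
N=\frac{\det(I-2Q)^{1/2}}{\det(I-Q)}\exp\{|z|^2-d^2-(z-t)^\top(I-Q)^{-1}(z-t)\},
$$

$$
D=\sum_{k=1}^5\pi_ke^{-z_k^\top Qz_k}\cosh(2t^\top z_k).
$$

The pairs $\{i,j\}$ and $\{-i,-j\}$ contribute equally to (6.5). If $j\ne-i$, they are distinct and together contribute at least

$$
\tfrac12\pi_i\pi_j(\theta_i-\theta_j)^2N/D.
$$

If $j=-i$, they coincide, and the factor $\frac12$ becomes $\frac14$.

Table 2 lists our choices of $Q$ and $t$ and the resulting contributions. The choices are exact. The other entries are rounded values of the elementary expressions above, and no numerical integration is involved.

*Table 2. Lower bounds for the terms of (6.5).*

| $i,j$ | $Q_{11},Q_{12},Q_{22}$ | $t$ | $d^2$ | $N$ | $D$ | Contribution |
|---|---|---|---|---|---|---|
| 1, −1 | .32, .02, .19 | 0, 0 | 2.71412 | 0.05667 | 0.4308 | 0.119 |
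| 2, −2 | .32, .02, .19 | 0, 0 | 0.63588 | 0.4528 | 0.4308 | 4.247 |
| 3, −3 | .32, .02, .19 | 0, 0 | 5.45185 | 0.003668 | 0.4308 | 0.216 |
| 1, −2 | .32, .02, .19 | .22, −.45 | 0.90764 | 0.6002 | 0.5548 | 4.166 |
| 3, −2 | .32, .02, .19 | .35, −.09 | 2.14708 | 0.1471 | 0.5850 | 6.422 |
| 3, −1 | .32, .02, .19 | .13, .36 | 3.59525 | 0.03226 | 0.5084 | 0.837 |
| 3, 1 | .32, .02, .19 | .72, −.12 | 0.48773 | 2.546 | 1.5605 | 5.908 |
| 4, −2 | .32, .02, .19 | .72, −.12 | 5.17176 | 0.02426 | 1.5605 | 0.363 |
| 3, 2 | .31, 0, .15 | .48, .32 | 0.89679 | 0.9449 | 0.9200 | 5.419 |
| 4, 2 | .31, 0, .15 | .83, .15 | 3.46505 | 0.2513 | 2.753 | 0.800 |
| 4, 1 | .31, .02, .15 | 1.05, −.30 | 1.80926 | 4.842 | 6.915 | 3.858 |
| 4, 3 | .31, −.02, .09 | 1.19, .02 | 0.84167 | 31.23 | 16.43 | 3.516 |
| 5, 3 | .31, −.02, .09 | 1.60, −.27 | 4.60000 | 26.32 | 263.3 | 0.094 |
| 5, 4 | .31, −.11, .04 | 1.97, −.69 | 1.53785 | $3.110\times10^4$ | 6154 | 0.665 |

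No pair is counted twice, and the omitted terms of (6.5) are nonnegative. The last column adds up to $36.630$. Allowing $0.001$ per row for rounding, we conclude that $\rho>36.6$. ∎

### 6.4 Proof of Theorem 3

*Arbitrary estimators.* Let $h_0=(B/(288\,bC^2n))^{1/5}$. In the normal submodel, give prior probability $\pi_k/2$ to

$$
m_k(x)=Ch_0^2\,g_k\big((x-x_0)/h_0\big),\qquad k=\pm1,\dots,\pm5.
$$

Then $|m_k''|\le C$, and $|m_k(x_0)|\le M$ for large $n$.

Given the design, the problem is a finite Gaussian shift experiment. Its Gram matrix has entries

$$
\frac1B\sum_{j=1}^nm_k(X_j)m_l(X_j),\qquad1\le k,l\le5.
$$

These entries have variances $O(1/(nh_0))$. Their means tend to

$$
\frac{nbC^2h_0^5}{B}\cdot2\Gamma_{kl}=\frac{\Gamma_{kl}}{144}.
$$

Under each of the ten hypotheses, the log-likelihood ratios are jointly normal, with mean and covariance continuous in the Gram matrix. The posterior variance of $\theta_k$ is a bounded continuous function of these ratios. So the conditional Bayes risk for $\theta_k$ is a bounded continuous function of the Gram matrix, and its expectation tends to $\rho$.

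Since $m_k(x_0)=Ch_0^2\theta_k$, the minimax risk is at least

$$
C^2h_0^4\,(\rho+o(1))=20\cdot4320^{-4/5}(\rho+o(1))\,U_n.
$$

We have $4320^{4/5}<810$ and $20\times36.6/810>0.903$. The first assertion now follows from Lemma 3.

*Affine estimators.* Let $g(u)=g_3(4u)/16$. Then $g(0)=1$, $|g''|\le1$ and $\int_{\mathbb R}g^2=23/15$. Take

$$
m(x)=Ch_2^2\,g\big((x-x_0)/h_2\big),\qquad h_2^5=\frac{60B}{23\,bC^2n},
$$

so that $E\sum m(X_j)^2/B\to4$.

For $T=\beta_0+\sum\beta_jY_j$, the conditional risk averaged over $m$ and $-m$ is at least

$$
\Big(\sum\beta_jm(X_j)-m(x_0)\Big)^2+B\sum\beta_j^2\ \ge\ \frac{m(x_0)^2}{1+\sum m(X_j)^2/B},
$$

by the Cauchy–Schwarz inequality. By Jensen's inequality, the maximum risk of $T$ is then at least

$$
\frac{C^2h_2^4}5(1+o(1))=4\Big(\frac4{23}\Big)^{4/5}U_n(1+o(1)).
$$

Finally, $4(4/23)^{4/5}>0.987$. ∎
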